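# Sharp conditions for estimating sparse differential association in two contingency tables with nearly empty cells

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the difference between the log-linear association structures of two independent $I\times J$ tables, expanded in the usual orthogonal polynomial scores. Only a fraction $\gamma<1$ of the cells, in unknown positions, is assumed to have probability at least of order $1/(IJ)$ in both tables. The difference has degrees at most $\kappa_1I$ and $\kappa_2J$, and its components outside the $s$ largest have total size at most $\sigma_s$. We prove that, as $I,J\to\infty$, it can be estimated consistently under $L_1$ and $L_2$ loss from $n\gg I+J$ observations per table if
$$\gamma>1-\sqrt{(1-\kappa_1^2)(1-\kappa_2^2)}\qquad\text{and}\qquad\sum_s s^{-2}\log(1/\sigma_s)=\infty .$$
If the inequality is strictly reversed or the series converges, then for $I\le J\le I^2$ even $\exp(cI/\log^2I)$ observations do not suffice. The main tool is a uniqueness theorem for approximately sparse sums of discrete Chebyshev polynomials of arbitrary degrees. We do not obtain a rate of convergence.

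**Mathematics Subject Classification (2020).** 62H17, 62C20, 42C05, 26E10

**Keywords.** Differential association, approximate sparsity, discrete Chebyshev polynomials, quasianalyticity, sparse tables

## 1. Introduction

Association between ordinal variables is commonly described through scores attached to their categories [6]. Models for comparing several tables were developed in [2, 9]. With orthogonal polynomial scores, the comparison splits into Linear by Linear, Linear by Quadratic and higher components.

Ghoreishi and Wu [5] proposed to assume that only the *difference* of two association structures is approximately sparse, and they bounded the risk of a thresholding estimator. Their bounds need a link with bounded derivative. This excludes the logarithmic link, which defines odds ratios. The obstacle is real: each component involves the logarithm of every cell probability, while a large table often has many cells that are almost never observed. Sparsity would have to supply the information missing from those cells.

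In analysis this is a uniqueness problem. Nazarov [11] showed that a trigonometric polynomial with few terms cannot be very small on a large set, whatever its frequencies. Beurling [3] (see also [4, §6.1]) showed that a nonzero function approximable within $\sigma_s$ by polynomials of *degree* $s$ cannot vanish on a set of positive measure if $\sum s^{-2}\log(1/\sigma_s)=\infty$. A related sum governs vanishing on intervals in [12].

These results do not apply to tables. The large components may have any degrees, the scores are not exponentials, and the categories form a finite grid. On a grid the trigonometric analogue of our result is false (Section 4).

The paper has three goals.

- We prove a uniqueness theorem for sparse sums of polynomial scores. It allows all degrees and arbitrary subsets of the range where a score oscillates.
- We construct an estimator that is consistent with $n\gg I+J$ observations under two explicit conditions. It has the form of a direct density-ratio fit (compare [10]), and leaves the margins and the common association unrestricted.
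- We show that both conditions are necessary, apart from one boundary value of $\gamma$. In particular, the $L_q$ sparsity of [5], with $0<q<1$ and fixed normalized radius, is not enough once a fixed fraction of the cells may be nearly empty.

Section 2 gives the model and the estimator. Section 3 states the theorems and Section 4 illustrates them. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Notations and definitions

Table $t=1,2$ is a multinomial sample of size $n_t$, with cell probabilities $p_{ijt}>0$ and observed proportions $\hat p_{ijt}$. The tables are independent, and $n=\min(n_1,n_2)$.

Place the rows at $x_i=(2i-I-1)/I$. The row scores $\mu_{ik}=\mu_k(x_i)$, $0\le k<I$, are the discrete Chebyshev polynomials: $\mu_k$ has degree $k$ and positive leading coefficient, and
$$\frac1I\sum_i\mu_{ik}\mu_{ik'}=\delta_{kk'} .$$
Define $y_j$ and $\nu_{jl}$ in the same way for the columns. The differential association components are
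$$d_{kl}=\frac1{IJ}\sum_{i,j}\mu_{ik}\nu_{jl}\log\frac{p_{ij1}}{p_{ij2}},\qquad k,l\ge1 .$$
They are those of [5] divided by $\sqrt{IJ}$. For an array $e$, put $\Delta_{ij}(e)=\sum_{k,l\ge1}e_{kl}\mu_{ik}\nu_{jl}$. Then
$$h^*_{ij}:=\log(p_{ij1}/p_{ij2})=\alpha_i+\beta_j+\Delta_{ij}(d)$$
for some row and column effects $\alpha_i,\beta_j$.

### 2.2. Approximately sparse differences

Let $\sigma=(\sigma_s)_{s\ge0}$ be positive and nonincreasing, with limit zero. A family of numbers has *profile* $\sigma$ if, for every $s$, the absolute values of all but its $s$ largest members sum to at most $\sigma_s$. The relevant condition is
$$\sum_{s\ge1}\frac{\log(1/\sigma_s)}{s^2}=\infty. \tag{Q}$$
It is preserved when $\sigma$ is multiplied by a constant, and when the index is shifted or halved. It is also preserved when $\sigma_s$ is replaced by
$$\sigma_s^+=\min_{r\le s}(r+1)^2\sigma_r,$$
which tends to zero under (Q).

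### 2.3. Populated cells and oscillation ranges

Fix $\rho\in(0,1/2]$. A cell is *populated* if $\min(p_{ij1},p_{ij2})\ge\rho/(IJ)$. When $n\ll IJ$, most populated cells still have count zero.

The score $\mu_k$ oscillates on the rows
$$O_k=\{i:x_i^2+k^2/I^2<1\}$$
and is exponentially small away from them; see [1] and (A.6) below. The component $(k,l)$ therefore has the *oscillation rectangle*
$$R_{kl}=O_k\times\{j:y_j^2+l^2/J^2<1\}.$$

### 2.4. The estimator

Let $s_n=\lceil\log\{n/(I+J)\}\rceil$ and $b_n=\sigma_{s_n}^{-1/2}$. Keep the rows where the margin of $\hat p_{ij1}+\hat p_{ij2}$ is at most $b_n/I$, and the columns where it is at most $b_n/J$. Call the resulting subtable $\hat R$. With $\Lambda(u)=1/(1+e^{-u})$, minimize
$$\sum_{(i,j)\in\hat R}\Big[\hat p_{ij1}\{1-\Lambda(h_{ij})\}^2+\hat p_{ij2}\Lambda(h_{ij})^2\Big] \tag{2.1}$$
to within $1/n$ over $h_{ij}=\alpha_i+\beta_j+\Delta_{ij}(e)$. Here $\alpha,\beta$ are free, and $e$ has profile $\sigma$ and at most $s_n$ nonzero entries. Write $\hat h$ for the fit and $\hat d$ for its array. The estimator uses $\sigma$, but it does not use $\rho$ or the positions of the populated cells.

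## 3. Theoretical results

Fix $\gamma,\kappa_1,\kappa_2\in(0,1)$. Let $\mathcal U$ be the class of pairs of tables satisfying two conditions.

- **A)** At least $\gamma IJ$ cells are populated.
- **B)** The array $d$ has profile $\sigma$, and $d_{kl}=0$ unless $k\le\kappa_1I$ and $l\le\kappa_2J$.

The critical fraction is
$$\gamma^*=1-\sqrt{(1-\kappa_1^2)(1-\kappa_2^2)} .$$

### 3.1. Uniqueness for sparse sums of polynomial scores

The first theorem says that, under (Q), a component cannot be cancelled by the others on any substantial part of its oscillation range.

**Theorem 3.1.** *Assume (Q). For every $\eta>0$ there are $\varepsilon>0$ and $I_0$, depending only on $\eta$ and $\sigma$, with the following property. Let $I\ge I_0$, and let $f_i=\sum_{k=1}^{I-1}c_k\mu_{ik}$ have real coefficients with profile $\sigma$. If $|c_k|\ge\eta$, then for every real $a$,*
$$\#\{i\in O_k:|f_i-a|\le\varepsilon\}\le\eta I .$$

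### 3.2. Consistency of $\hat d$

**Theorem 3.2.** *Assume (Q). Let $\min(I,J)\to\infty$ and $n/(I+J)\to\infty$.*

*i) For every $\tau>0$, uniformly over all pairs of tables for which $d$ has profile $\sigma$,*
$$\max\big\{|\hat d_{kl}-d_{kl}|:R_{kl}\text{ contains at least }\tau IJ\text{ populated cells}\big\}\to0$$
*in probability.*

*ii) Suppose $\gamma>\gamma^*$, and set $\hat d_{kl}=0$ outside the degrees allowed by Condition B. Then, for $r=1,2$,*
$$\sup_{\mathcal U}E\sum_{k,l}|\hat d_{kl}-d_{kl}|^r\to0 .$$

### 3.3. Lower bound for the risk of any estimator

**Theorem 3.3.** *Suppose that $\gamma<\gamma^*$ or that (Q) fails. There is $c>0$ such that, for all large $I$, all $J$ with $I\le J\le I^2$, and all $n_1,n_2\le\exp(cI/\log^2I)$,*
$$\inf_{\tilde d}\sup_{\mathcal U}E\sum_{k,l}|\tilde d_{kl}-d_{kl}|^r\ge c,\qquad r=1,2 .$$

For square tables, the required sample size thus jumps from nearly linear to nearly exponential in $I$ when either condition is lost.

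The case $\gamma=\gamma^*$ under (Q) is left open. Theorem 3.1 is proved by compactness and gives no rate. We also make no claim that (2.1) can be minimized efficiently.

## 4. Illustrations

**The critical fraction.** If $\kappa_1=\kappa_2=\kappa$, then $\gamma^*=\kappa^2$. For instance, suppose the difference may involve the lower half of the degrees in each variable. Under (Q), any 26% of the cells suffice in a large table, whereas a badly placed 24% do not.

**The critical sparsity.** Condition (Q) holds for $\sigma_s=\exp\{-s/\log^a(s+2)\}$ when $0\le a\le1$, and fails when $1<a\le2$. Bounded differences with a bounded number of nonzero components are covered by the case $a=0$. On the other hand, a ball $\sum|d_{kl}|^q\le T$ with $0<q<1$ contains every array with profile $c(1+s)^{-2/q}$, for small $c$. Theorem 3.3 therefore applies to this ball for every $\gamma<1$.

**The role of the scores.** Consider the cosine scores $\sqrt2\cos\{k\pi(i-\frac12)/I\}$ with $I=rk$. A single such score is constant on a fraction $1/r$ of the rows, spread evenly over the table. Hence Theorem 3.1 fails for cosines, even with one term. Polynomial scores avoid this aliasing because their local frequency changes from row to row.

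## References

[1] J. Baik, T. Kriecherbauer, K.T.-R. McLaughlin and P.D. Miller, *Discrete Orthogonal Polynomials: Asymptotics and Applications*, Princeton Univ. Press, 2007.

[2] M.P. Becker and C.C. Clogg, *Analysis of sets of two-way contingency tables using association models*, J. Amer. Statist. Assoc., **84**, 142–151, 1989.

[3] A. Beurling, *Mittag-Leffler lectures on complex analysis*, Collected Works, Vol. I, Birkhäuser, 1989.

[4] A. Borichev, F. Nazarov and M. Sodin, *Lower bounds for quasianalytic functions, II. The Bernstein quasianalytic functions*, Math. Scand., **95**, 44–58, 2004.

[5] S.K. Ghoreishi and J. Wu, *Adaptive thresholding estimator for differential association structures in two independent contingency tables*, Hacet. J. Math. Stat., 2020.

[6] L.A. Goodman, *Simple models for the analysis of association in cross-classifications having ordered categories*, J. Amer. Statist. Assoc., **74**, 537–552, 1979.

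[7] S.W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*, Cambridge Univ. Press, 1991.

[8] A.E. Ingham, *A note on Fourier transforms*, J. London Math. Soc., **9**, 29–32, 1934.

[9] M. Kateri, R. Ahmad and T. Papaioannou, *New features in the class of association models*, Appl. Stoch. Models Data Anal., **14**, 125–136, 1998.

[10] S. Liu, T. Suzuki, R. Relator, J. Sese, M. Sugiyama and K. Fukumizu, *Support consistency of direct sparse-change learning in Markov networks*, Ann. Statist., **45**, 959–990, 2017.

[11] F.L. Nazarov, *Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type*, St. Petersburg Math. J., **5**, 663–717, 1994.

[12] A. Poltoratski, *A problem on completeness of exponentials*, Ann. of Math., **178**, 983–1016, 2013.

[13] G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., 1975.

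[14] V.N. Vapnik and A.Ya. Chervonenkis, *On the uniform convergence of relative frequencies of events to their probabilities*, Theory Probab. Appl., **16**, 264–280, 1971.

## Appendix

A limit of sparse sums of scores consists of a Legendre series and a series of characters on a connected compact group. We first prove uniqueness for these two kinds of series, then identify the limit, and finally treat the tables.

We use four published facts. The first three are in [11], and the last is [7, Theorem 2.2]. Their constants are absolute.

**(F1)** If a trigonometric polynomial $q$ has $r$ nonzero coefficients $b_j$, and $E\subset[0,2\pi]$ has positive measure, then $\sum|b_j|\le(C/|E|)^{r-1}\sup_E|q|$.

**(F2)** If $g\in L^2(\mathbb R)$ vanishes off $H$, and $H,S$ have finite measure, then $\|g\|\le Ce^{C|H||S|}\|\hat g\|_{\mathbb R\setminus S}$. Here and below, $\|\cdot\|_E$ is the $L^2(E)$ norm.

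**(F3)** If $T\ne0$ is a trigonometric polynomial of degree at most $D$, then $|\{\theta\in[0,2\pi]:|T'|>t|T|\}|\le CD/t$. Applying this to $T$ and $T'$ gives
$$\int_0^{2\pi}\log\Big(1+\frac{|T'|}{D|T|}+\frac{|T''|}{D^2|T|}\Big)\le C .$$

**(F4)** If a real function $\phi$ satisfies $\lambda\le|\phi''|\le A\lambda$ on an interval of length $N\ge1$, then the sum of $e^{\mathrm i\phi}$ over its integers is at most $C(AN\lambda^{1/2}+\lambda^{-1/2})$ in modulus.

### A.1. An uncertainty inequality on a half-line

**Lemma A.1.** *Let $\|g\|\le e^V$ with $V\ge0$, and let $\hat g$ vanish off a set $\Sigma$ of finite measure. If $H\subset[-2,0]$ and $\|g\|_{(-\infty,0)\setminus H}\le1$, then*
$$\log\|g\|_{(-\infty,0)}\le C\sqrt{V|\Sigma||H|}+C\log(2+V|\Sigma|).$$

**Proof.** Use $\hat g(\omega)=\int g(t)e^{\mathrm i\omega t}dt$. For $0\le v\in L^1\cap L^\infty$, let $A_v$ be the Fourier multiplier given by the boundary values of the outer function
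$$\exp\Big\{-\frac1{\pi\mathrm i}\int\frac{v(\xi)}{\xi-z}\,d\xi\Big\},\qquad \operatorname{Im}z>0 .$$
These have modulus $e^{-v}$, so $A_v$ is a contraction. Both $A_v$ and $A_v^{-1}$ are causal: the output on $(-\infty,t)$ depends only on the input there. If $G$ vanishes on a left half-line and $P_y$ denotes Poisson convolution, then
$$e^{-yt}A_v^{\pm1}G=A_{P_yv}^{\pm1}(e^{-yt}G).$$

Call $(G,v)$ *admissible at $r$* if $G$ vanishes off $H\cap[-r,0]$ and $\|A_vG\|_{(-\infty,0)}\le1$. The pair $(g1_H/2,V1_\Sigma)$ is admissible at $2$. We shall halve $r$ repeatedly without increasing $\|v\|_1$, and stop when $r\le(1+V|\Sigma|)^{-1}$. At that point $P_{1/r}v\le1$, and the identity above with $y=1/r$ gives $\|G\|\le e^2$.

At each step put $D=\max\{D_0,\log\|G\|_{(-r,-r/2)}\}$, where $D_0$ is a large absolute constant. Call the step *regular* if $D>D_0$ and $\|G\|_{(-r,-r/4)}\le e^{4D}$. In a nonregular step take
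$$G'=G1_{(-r/2,0)}/(1+e^D),\qquad v'=v .$$
In a regular step take $y=D/(10r)$ and
$$G'=e^{-2D-yt}G1_{(-r/2,0)},\qquad v'=(P_yv-10^{-6}D)_+ .$$
Both pairs are admissible at $r/2$. For the second, note that
$$\|A_{P_yv}(e^{-yt}G1_{(-r/2,0)})\|_{(-\infty,0)}\le e^{0.1D}+e^{1.1D},$$
and that $A_{v'}A_{P_yv}^{-1}$ is causal with norm at most $\exp(10^{-6}D)$. In both cases $1+\|G\|\le e^{3D}(1+\|G'\|)$.

A nonregular step with $D>D_0$ gives $\|G'\|_{(-r/2,-r/4)}\ge e^{2D}$. It is therefore not the last step, and the next $D$ is at least twice as large. There are $O(\log(2+V|\Sigma|))$ steps, so it remains to bound the sum of $D$ over the regular ones.

In a regular step let $S=\{P_yv>10^{-6}D\}$. We claim that
$$|S|\,|H\cap[-r,-r/4]|\ge cD. \tag{A.1}$$
Put $\tilde G=e^{-yt}G1_{(-r,-r/4)}$. Split $A_{P_yv}\tilde G=h_1+h_2$ into its parts before and after $-r/4$. Then $\|h_1\|\le e^{0.1D}$ and $\|h_2\|\le e^{4.1D}$. Let $\varphi(t)=\exp\{-(t-t_0)^2/a^2\}$ with $a^2=r^2/(200D)$. By averaging, some $t_0\in[-r,-r/2]$ gives $\|\varphi\tilde G\|\ge e^{0.9D}$.

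For $\omega\notin S$ and $0\le Y\le20D/r$, comparison of Poisson kernels gives
$$P_{y+Y}v(\omega+\xi)\le2\,\frac{y+Y}{y}\Big(1+\frac{\xi^2}{(y+Y)^2}\Big)P_yv(\omega)\le0.001D+0.04a^2\xi^2 .$$
For $h=h_1$ or $h_2$, write
$$\varphi A_{P_yv}^{-1}h=(e^{Y(t-t_0)}\varphi)\,A_{P_{y+Y}v}^{-1}(e^{-Y(t-t_0)}h).$$
The transform of the first factor has modulus $\sqrt\pi a\exp\{a^2(Y^2-\xi^2)/4\}$. By Young's inequality, the transform of the product has $L^2(\mathbb R\setminus S)$ norm at most
$$C\exp(0.001D+a^2Y^2/4)\,\|e^{-Y(t-t_0)}h\| .$$
Taking $Y=0$ for $h_1$ gives $Ce^{0.101D}$. Taking $Y=20D/r$ for $h_2$ gives $Ce^{(0.501-5+4.1)D}$. Now (F2), applied to $\varphi\tilde G$, proves (A.1).

Since $\|v\|_1-\|v'\|_1\ge10^{-6}D|S|$, we obtain
$$D^2\le C(\|v\|_1-\|v'\|_1)\,|H\cap[-r,-r/4]| .$$
By Cauchy–Schwarz, the regular values of $D$ sum to at most $C\sqrt{V|\Sigma||H|}$. $\square$

### A.2. Spreading of small values

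The use of a spreading lemma to prove uniqueness follows [4, 11]. The version below measures a sum by its number of terms.

**Lemma A.2.** *Let $U$ be an interval, and let $X$ satisfy $X+[-\delta,\delta]\subset U$ and $|X|\ge\gamma_0>0$. Let $u_1,\dots,u_s$ be continuous on $U$ with $|u_j|\le1$, and attach to them frequencies $\omega_j\ge0$. Let $p=\sum c_ju_j$ with $\sum|c_j|\le1$, and put*
$$\psi_x(r)=\tfrac12\log\Big(\frac1{2r}\int_{x-r}^{x+r}|p|^2\Big).$$
*Suppose $s\le M^2$ and, for some $L\ge1$, the following hold.*

*(a) Each $u_j$ is within $e^{-7M}$ on $U$ of a trigonometric polynomial $\tilde u_j$ with $|\tilde u_j|\le e^{LM}$ and spectrum within $LM$ of $\pm\omega_j$.*

*(b) For $x\in X$ and $r\le\delta$, $\frac1{2r}\int_{-r}^r|\sum c_ju_j(x)\cos\omega_jt|\,dt\le Le^{\psi_x(r)}$.*

*(c) If $b\ne0$ has at most $r$ nonzero entries and $Z\ge1$, then*
$$|\{x\in X:|\textstyle\sum b_ju_j(x)|\le e^{-Zr}\max|b_j|\}|\le LZ^{-1/2}.$$

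*(d) For $x\in X$, $|p(x)|\le e^{-6M}$ and $\psi_x(\delta)\ge-2M$.*

*Then, for $M\ge M_0$, the set $\mathcal L=\{\theta\in U:e^{-6M}<|p(\theta)|\le e^{-2M}\}$ has measure at least $cM/s$. The constants $c>0$ and $M_0$ depend only on $L,\delta,\gamma_0$.*

**Proof.** Let $k_0(t)=\prod_{j\ge1}\{\sin(a_jt)/(a_jt)\}^2$, where $a_j\propto j^{-3/2}$ and $2\sum a_j=1$. Then $k_0(t)\le\exp(-|t|^{1/2})$ for $|t|\ge C_0$, with $C_0\ge1$. For an integer $W\ge1$ and $w>0$, put $k_{W,w}(t)=k_0(wt/W)^W$. This is the characteristic function of a probability density $\pi_{W,w}$ on $[-w,w]$. It is at least $1/2$ for $|t|\le1/w$, and
$$k_{W,w}(t)\le\exp(-\sqrt{Ww|t|})\qquad\text{for }w|t|\ge C_0W. \tag{A.2}$$

*Step 1: choice of a level and a scale.* Given $m$, call $h_j=m+\log|c_j|$ the height of $\omega_j$. By the Hardy–Littlewood maximal inequality for measures, there is $m\in[5M,6M]$ such that, for all $r>0$,
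$$\#\{j:|h_j|\le r\}\le\frac{Csr}M,\qquad\big|\{\theta\in\mathcal L:|m+\log|p(\theta)||\le r\}\big|\le\frac{C|\mathcal L|r}M. \tag{A.3}$$
Let $W_0$ be the power of two in $[M^{1/3},2M^{1/3})$. For $x\in X$, let $\ell$ maximize
$$r^{-1/4}\min\{\psi_x(r)+m,M\}$$
over those $r\in(0,\delta]$ with $\psi_x(r)+m\ge W_0$. By (d), this set is compact and contains $\delta$. Maximality forces $\psi_x(\ell)+m\le M$. Hence $\psi_x(\ell)+m\in[W,2W)$ for a power of two $W\in[W_0,M]$. Since $\psi_x+m\le6M$, maximality also gives
$$\psi_x(r)+m\le\max\{W_0,12W(r/\ell)^{1/4}\}\quad(r\le\delta),\qquad M\le2W(\delta/\ell)^{1/4}. \tag{A.4}$$
Let $w$ be the power of two in $[KW/\ell,2KW/\ell)$, where $K$ is large in terms of $L$ and $\delta$. The second inequality in (A.4) gives $w\ge LM$.

*Step 2: the large terms occupy few frequency intervals.* For a dyadic interval $Q\subset[0,\infty)$, write $3Q$ and $5Q$ for its concentric enlargements. Put $\chi=1_{3Q}*\pi_{W,|Q|}$ and
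$$p_Q=\sum_{h_j\ge0}\{\chi(\omega_j)+\chi(-\omega_j)\}c_ju_j,\qquad n(Q)=\#\{j:h_j\ge0,\ \omega_j\in5Q\}.$$
The multiplier lies in $[0,2]$, is at least $1$ on $Q$, and vanishes for $\omega_j\notin5Q$. It is the cosine transform of a kernel bounded by $C\min(|Q|,|t|^{-1})k_{W,|Q|}(t)$.

By (b) and (A.4), the average in (b) is at most $L\exp\{-m+W_0+12W(r/\ell)^{1/4}\}$. This holds for $r>\delta$ as well, because the bound then exceeds $1$. Split the kernel integral at $|t|=2^i/|Q|$ and use (A.2). For $|Q|\ge w$ we get
$$|p_Q(x)|\le2se^{-m}+CLe^{-m+W_0}\sum_{i\ge0}\exp\Big\{12W\Big(\frac{2^i}{KW}\Big)^{1/4}-\sqrt{2^{i-1}W}\,1_{\{2^i>2C_0W\}}\Big\}.$$
For large $K$ and $M$, therefore,
$$|p_Q(x)|\le e^{-m+W_0+W/10}\qquad\text{for all dyadic }Q\text{ with }|Q|\ge w. \tag{A.5}$$

Put $Z=Z_0(M/W)^{1/4}$ and $h_-=\max(W/4,10W_0)$. Call $Q$ *light* if it contains some $\omega_j$ with $h_j\ge h_-$ and $n(Q)\le h_j/(2Z)$. For a light $Q$, (A.5) implies $|p_Q(x)|\le e^{-Zn(Q)}|c_j|$.

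Fix $W$. If a light interval of length $w$ exists, then by (c) the set of $x\in X$ satisfying (A.5) has measure at most $LZ^{-1/2}$. These sets increase with $w$, so their union over all such $w$ obeys the same bound. Choose $Z_0$ so that these bounds sum over $W$ to at most $\gamma_0/2$, and discard the corresponding points. For each remaining $x$, no interval of its length $w$ is light.

Let $B$ be the number of dyadic intervals of length $w$ containing a frequency of height at least $W/4$. Put $h_+=\sqrt{MW}\ge h_-$. Each frequency is counted by at most five of the numbers $n(Q)$. We count three groups.

- At most $10Zs/h_+$ intervals contain a height at least $h_+$. At most five times as many have such a height in $5Q$.
- Any other interval containing a height at least $h_-$ has $n(Q)>W/(8Z)$, and all heights counted by $n(Q)$ are below $h_+$. By (A.3) there are at most $CZsh_+/(MW)$ of them.
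- Heights in $[W/4,h_-)$ occur only if $W<40W_0$, and there are at most $CsW_0/M$ of them.

Altogether,
$$B\le CZ_0\,(s/M)(M/W)^{3/4},\qquad\text{and trivially }B\le s .$$

*Step 3: intermediate values near $x$.* Use the variable $t$ given by $\theta=x\pm\ell t$, with the sign chosen so that $\int_0^1|p|^2dt\ge e^{2(W-m)}$. Put $\bar w=w\ell$. Choose $t_0\in[0,1]$ so that the points within $1/\bar w$ of $t_0$ carry at least a fraction $1/\bar w$ of this integral.

Let $q=\sum_{h_j\ge W/4}c_j\tilde u_j$. Then $|q-p|\le e^{-m+W/3}$ on $U$. By (a) and (A.4),
$$\int_{-T}^T|q|^2dt\le\exp(-2m+C_LWT^{1/4})\qquad(T\ge1),$$
with $C_L$ independent of $K$. Define
$$g(t)=\tfrac14e^{m-W/2}k_{W,\bar w}(t-t_0)\,q,\qquad H=\{t\in[-1,1]:|p|>e^{-m+W/2}\}.$$
For large $K$ and $M$, (A.2) gives
$$\|g\|\le e^{CW},\qquad\|g\|_{(-\infty,1)\setminus H}\le1,\qquad\|g\|_{(0,1)}\ge e^{W/3}.$$
The spectrum of $g$ has measure at most $10B\bar w$. Lemma A.1 yields $W/3\le CW\sqrt{B|H|}+C\log M$, so $|H|\ge c/B$.

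By Chebyshev's inequality, the part of $H$ where $|p|>e^{-m+3W}$ has measure at most $2e^{-2W}$, which is negligible. Thus
$$\mathcal L_W=\{\theta\in U:0<m+\log|p(\theta)|\le3W\}\subset\mathcal L$$
fills a fraction at least $c/B$ of $[x-\ell,x+\ell]$. The maximal inequality and (A.3) now give
$$\frac{\gamma_0}2\le C\sum_WZ_0\frac sM\Big(\frac MW\Big)^{3/4}\frac{|\mathcal L|W}M\le C'\frac sM|\mathcal L| .\qquad\square$$

### A.3. Uniqueness for the limiting series

Let $p_k=\sqrt{2k+1}P_k$ be the normalized Legendre polynomials.

**Proposition A.3.** *Let $(c_j)\ne0$ have a profile satisfying (Q). Then $f=\sum c_jv_j$ is nonzero almost everywhere in each of the following cases.*

*i) The $v_j$ are distinct characters of a compact connected abelian group.*

*ii) The $v_j$ are distinct polynomials $p_{k_j}$ on $(-1,1)$.*

**Proof.** Order the terms by decreasing $|c_j|$ and normalize so that $\sum|c_j|\le1$. Let $s(t)=\min\{s\ge1:\sigma_s\le e^{-t}\}$. Then
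$$\int_0^\infty\frac{dt}{s(t)}=\sum_{s\ge1}\frac{\log^+(1/\sigma_s)}{s(s+1)}=\infty .$$
Hence $\sum M/s(7M)=\infty$, where $M$ runs over the powers of $7$. The sum still diverges if we keep only those $M$ with $s(7M)\le M^2$.

For such $M$, let $p$ be the sum of the first $s(7M)$ terms. Suppose $f$ vanishes on a set of positive measure. We show that Lemma A.2 applies to $p$ for all large $M$, with constants independent of $M$. The sets $\{\frac12e^{-6M}\le|f|\le2e^{-2M}\}$ are then disjoint and have infinite total measure, a contradiction.

*i)* On the circle take $u_j=e^{\mathrm i\lambda_j\theta}$, $\omega_j=|\lambda_j|$, $\delta=\pi$ and $X=\{\theta\in[0,2\pi]:|p|<e^{-6M}\}$. Conditions (a) and (d) are immediate, and (c) is (F1). Condition (b) follows from $2u_j(x)\cos\omega_jt=u_j(x+t)+u_j(x-t)$.

On a connected group, finitely many characters generate a free abelian group. So $p$ has the law of a trigonometric polynomial on a finite-dimensional torus. Substitute $(\theta,R\theta,R^2\theta,\dots)$ and let the integer $R\to\infty$. This gives polynomials on the circle with the same coefficients, whose laws converge to that of $p$. The lemma's conclusion, for the closed range $[e^{-6M},e^{-2M}]$, passes to the limit.

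*ii)* Replace $v_j$ by $u_j(\theta)=\frac12\sqrt{\sin\theta}\,p_{k_j}(\cos\theta)$, with $\omega_j=k_j+\frac12$. Then $|u_j|\le1$ by Bernstein's inequality [13, Theorem 7.3.3]. The series is continuous, and it is not identically zero by orthogonality.

By connectedness there is $\theta_0\in(0,\pi)$ such that every neighbourhood contains both a positive measure of zeros and a point where the series is nonzero. Take $\delta$ small and $U=[\theta_0-2\delta,\theta_0+2\delta]$. Let $X$ be the set of zeros within $\delta/2$ of $\theta_0$. Then (d) holds for large $M$.

For (a), use Stieltjes' formula [13, §8.5],
$$P_k(\cos\theta)=\frac2\pi\operatorname{Im}\Big[e^{\mathrm i(k+1)\theta}\int_0^1\frac{t^k\,dt}{\sqrt{(1-t)(1-te^{2\mathrm i\theta})}}\Big].$$
It gives $u_j=\operatorname{Im}[e^{\mathrm i(k_j+1)\theta}A_j(\theta)]$, with $A_j$ analytic and uniformly bounded in a fixed disc about $\theta_0$. Expand $A_j$ in powers of $\sin(\theta-\theta_0)$ and truncate at degree $M$. The truncation is bounded by $C^M$ on $\mathbb R$, and its error on $U$ is at most $C(C\delta)^M$.

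For (b), the function $Y(\theta,t)=\sum c_ju_j(\theta)\cos\omega_jt$ solves
$$Y_{tt}=Y_{\theta\theta}+Y/(4\sin^2\theta),\qquad Y(\cdot,0)=p,\qquad Y_t(\cdot,0)=0 .$$
For $|t|\le r\le\delta$, d'Alembert's formula and Gronwall's inequality give
$$|Y(x,t)|\le\tfrac12|p(x+t)|+\tfrac12|p(x-t)|+C\int_{x-r}^{x+r}|p| .$$

For (c) we adapt Nazarov's method of removing one frequency at a time. Let $q=\sum b_kp_k(\cos\theta)$ have $r$ terms, with largest coefficient $b_K$. The operator $\mathcal D=-\partial_\theta^2-\cot\theta\,\partial_\theta$ has eigenvalues $\lambda_k=k(k+1)$. Remove the degrees $k\ne K$, farthest from $K$ first, by
$$q\mapsto q_{\rm new}=q+\frac{(\mathcal D-\lambda_K)q}{\lambda_K-\lambda_k}.$$
This preserves $b_K$. With $D=|k-K|$, we have $|\lambda_K-\lambda_k|\ge D(K+D)/2$. We may assume that $Z$ is large. As long as $D\ge K/Z$, (F3) with degree $K+D$ gives
$$\int_U\log^+|q_{\rm new}/q|\le C\log Z .$$

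Once $D<K/Z$, put $P=p_K(\cos\theta)$. The Legendre recurrences give $q=aP+bP'/K$. Here $a$ and $b/\sin\theta$ are polynomials in $\cos\theta$ of degrees at most $D$ and $D-1$. The pair $v=(a,b)$ is unique, because $p_K$ has $K$ simple zeros. Direct differentiation shows that the pair of $(\mathcal D-\lambda_K)q$ is
$$\big(\mathcal Da+2\lambda_Kb'/K,\ \ -2Ka'-b''+b'\cot\theta-b/\sin^2\theta\big),$$
which has the same form. Hence $|v_{\rm new}|\le C(|v|+|v'|/D+|v''|/D^2)$ on $U$. By (F3), $\int_U\log^+(|v_{\rm new}|/|v|)\le C$. The last pair is $(b_K,0)$.

It remains to compare $q$ with $v$ at the changeover; for $K=0$ there is nothing to compare. On $U$ we have $P^2+P'^2/K^2\asymp1$ uniformly in $K\ge1$, by Stieltjes' formula and simplicity of the zeros. Also
$$q'/K=aP'/K-bP+O\{(|v|+|v'|)/K\}.$$
The error is zero if no degree remains to be removed, and otherwise $K>Z$. By (F3), outside a set of measure $C/Z$ the error is a small multiple of $|v|$ and $|q'|\le KZ|q|$. There $|v|\le CZ|q|$.

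Outside that set, $\log|b_K/q|$ for the original $q$ is thus bounded by a nonnegative function whose integral is at most $Cr\log Z$. Markov's inequality bounds the measure in (c) by $C(\log Z)/Z$. $\square$

### A.4. The scores of large degree

The scores satisfy the classical recurrence
$$x\mu_k=a_{k+1}\mu_{k+1}+a_k\mu_{k-1},\qquad a_k^2=\frac{k^2(1-k^2/I^2)}{4k^2-1}.$$
Since $a_k$ decreases, applying the recurrence $r$ times gives
$$\frac1I\sum_ix_i^{2r}\mu_{ik}^2\le(2a_{k-r})^{2r},\qquad r<k. \tag{A.6}$$
The next lemma is a discrete WKB estimate. More precise asymptotics for $k\asymp I$ are in [1].

**Lemma A.4.** *Let $k\to\infty$ and $k/I\to\kappa<1$. On $\mathcal O=\{x:x^2<1-\kappa^2\}$ put*
$$\phi(x)=\arccos\frac x{\sqrt{1-\kappa^2}},\qquad\Theta(x)=I\int_0^{k/I}\arccos\frac x{\sqrt{1-u^2}}\,du .$$
*Along a subsequence there is a continuous nonvanishing function $B$ on $\mathcal O$ such that, for each fixed integer $r$ and locally uniformly,*
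$$\mu_{k+r}(x)=\operatorname{Im}\big[B(x)e^{\mathrm ir\phi(x)}e^{\mathrm i\Theta(x)}\big]+o(1).$$

**Proof.** Work on a compact subinterval of $\mathcal O$. Put $\phi_l=\arccos\{x/(2a_l)\}$ and $z_l=\mu_l-e^{-\mathrm i\phi_l}\mu_{l-1}$. The angles stay away from $0$ and $\pi$, and $z_l\ne0$. The recurrence becomes
$$z_{l+1}=e^{\mathrm i\phi_l}\{(1+\xi_l)z_l+\zeta_l\bar z_l\},$$
where $\xi_l,\zeta_l$ are smooth functions of $(x,a_l,a_{l+1})$ that vanish when $a_l=a_{l+1}$. They and their $x$-derivatives are therefore $O(\epsilon_l)$, with $\epsilon_l=l^{-3}+I^{-1}$. Also $\zeta_{l+1}-\zeta_l=O(l^{-3}+I^{-2})$.

The ratio $u_l=\bar z_l/z_l$ satisfies $u_{l+1}-u_l=(e^{-2\mathrm i\phi_l}-1)u_l+O(\epsilon_l)$. Summation by parts gives $\sum_{l_0\le l<k}\zeta_lu_l=O(l_0^{-2}+I^{-1})$. Hence, for large fixed $l_0$,
$$z_k=z_{l_0}\exp\Big\{\sum_{l_0\le l<k}(\mathrm i\phi_l+\xi_l)+O(l_0^{-2}+I^{-1})\Big\}.$$
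Both $\sum\xi_l$ and $\sum\phi_l-\Theta$ are bounded in $C^1$, uniformly in $I$. Since $l_0$ is arbitrary, the Arzelà–Ascoli theorem gives a subsequence along which $z_ke^{-\mathrm i\Theta}$ has a continuous nonvanishing limit. Finally, use
$$\mu_{k+r}=\operatorname{Im}z_{k+r+1}/\sin\phi_{k+r+1},\qquad z_{k+r+1}=\{e^{\mathrm i(r+1)\phi}+o(1)\}z_k .\qquad\square$$

### A.5. Proofs of the theorems

**Proof of Theorem 3.1.** Suppose the assertion fails along a sequence with $I\to\infty$ and $\varepsilon\to0$. The constants $a$ are bounded, by Chebyshev's inequality. Absorb them into $f$ as a term of degree zero, adjusting the profile.

List the terms by decreasing size, with degrees $k_j$. Along a subsequence we may assume the following.

- The $j$th coefficient tends to $c_j$, and $k_j/I$ converges.
- Each $k_j$, and each difference $k_j-k_{j'}$, is constant or tends to $\pm\infty$.
- The coefficient singled out in the theorem has a fixed index $j^*$, so that $c_{j^*}\ne0$.

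Group the unbounded degrees into classes whose members differ by constants. For a class $a$, choose a representative degree $k_a$ and let $\kappa_a=\lim k_a/I$.

Let $x$ be uniform on the grid. By (A.6), the scores of class $a$ tend to zero in probability on $\{x^2>1-\kappa_a^2\}$. We may therefore discard the classes with $\kappa_a=1$. The class of $j^*$ is not among them, since its oscillation range has more than $\eta I$ points. For the other classes, Lemma A.4 supplies $\mathcal O_a,\phi_a,\Theta_a,B_a$. The scores of bounded degree tend to the Legendre polynomials $p_k$.

*The joint law of the phases.* For a nonzero integer vector $\mathbf n=(n_a)$ of finite support, put $\Theta_{\mathbf n}=\sum n_a\Theta_a$. Define the functional
$$\mathcal T_Ig=\sum_an_ak_a\,g(k_a^2/I^2)$$
on smooth functions $g$ of a variable $v$. Differentiation gives
$$\Theta_{\mathbf n}'(0)=-\mathcal T_I\Big[\frac{\arcsin\sqrt v}{\sqrt v}\Big],\qquad\Theta_{\mathbf n}''(x)=-\frac x{1-x^2}\,\mathcal T_I\big[(1-x^2-v)^{-1/2}\big]. \tag{A.7}$$
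Group the nodes $k_a^2/I^2$ by their limits. By Newton's interpolation formula, $\mathcal T_I$ is a combination of the successive divided differences within these groups. Let $R_I$ be the largest modulus of a coefficient, so that $0<R_I=O(I)$.

Along a subsequence, $\mathcal T_I/R_I$ tends to a nonzero combination of the functionals $g\mapsto g^{(r)}(\kappa_a^2)$. The functions $(1-x^2-v)^{-r-1/2}$ are linearly independent for distinct pairs $(v,r)$. So $\Theta''_{\mathbf n}/R_I$ tends locally uniformly to a nonzero analytic function on $\mathcal O_{\mathbf n}=\bigcap_{n_a\ne0}\mathcal O_a$.

By a diagonal argument, for each $\mathbf n$ the sequence $R_I$ is either bounded or tends to infinity. Let $\Gamma$ consist of $0$ and the vectors of the first kind. Equivalently, $\mathbf n\in\Gamma$ when $\Theta''_{\mathbf n}$ stays bounded near $0$. Thus $\Gamma$ is a subgroup with torsion-free quotient. Its annihilator $G$, in the product of circles indexed by the classes, is therefore connected.

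For $\mathbf n\in\Gamma$, (A.7) shows that $\Theta'_{\mathbf n}(0)$ is bounded. But $\Theta_a'(0)=-I\arcsin(k_a/I)$, so $|\Theta'_a(0)|\ge k_a$ and $|\Theta'_a(0)\pm\Theta'_b(0)|\ge|k_a-k_b|$. Consequently the characters $1,t_a,\bar t_a$ of $t\in G$ are all distinct.

For $\mathbf n\notin\Gamma$, apply (F4) on a compact subinterval of $\mathcal O_{\mathbf n}$ where the analytic limit has no zero. The second derivative in the row index is of order $R_I/I^2$, so
$$\frac1I\sum_ie^{\mathrm i\Theta_{\mathbf n}(x_i)}=O\big(\sqrt{R_I}/I+1/\sqrt{R_I}\big)\to0 .$$
Let $(x,Z)$ be a subsequential limit in law of $(x,(e^{\mathrm i\Theta_a(x)})_a)$, with undefined coordinates set to $1$. Then $E[Z^{\mathbf n}\mid x]=0$ almost everywhere on $\mathcal O_{\mathbf n}$, for every $\mathbf n\notin\Gamma$. Hence, given $x$, the law of $(Z_a)_{a:\,x\in\mathcal O_a}$ is invariant under multiplication by $G$.

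*The limit of $f$.* The tails of $f$ are uniformly small in mean square. So $(x,f)$ converges in law to $(x,Y(x,Z))$, where
$$Y(x,Z)=f_0(x)+\sum_{a:\,x\in\mathcal O_a}\operatorname{Im}\big[B_a(x)F_a(\phi_a(x))Z_a\big].$$
Here $f_0=\sum c_jp_{k_j}$ is summed over the bounded degrees, and $F_a(\phi)=\sum_{j\in a}c_je^{\mathrm i(k_j-k_a)\phi}$. Write $\kappa=\lim k_{j^*}/I$. Our supposition gives
$$P(x^2<1-\kappa^2,\ Y=0)\ge\eta. \tag{A.8}$$

Each $Z_a$ is conditionally uniform on $\mathcal O_a$, and the scores have mean square one. Thus $E|B_a|^21_{\mathcal O_a}\le2$. By the Borel–Cantelli lemma, for almost every $x$ the numbers $|c_jB_a(x)|$, with $j\in a$ and $x\in\mathcal O_a$, have profile $C(x)\sigma^+$. So $t\mapsto Y(x,Zt)$ is a series in distinct characters of $G$ whose profile satisfies (Q).

This series has a nonzero coefficient for almost every $x$ with $x^2<1-\kappa^2$. If $k_{j^*}$ is bounded, then $f_0(x)\ne0$ by Proposition A.3(ii). If $j^*\in a$, then $F_a(\phi_a(x))\ne0$ by Proposition A.3(i) on the circle.

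Proposition A.3(i) on $G$ now shows that $Y(x,Zt)\ne0$ for almost every $t$. By invariance, $P(Y=0\mid x)=0$ for almost every such $x$. This contradicts (A.8). $\square$

**Lemma A.5.** *Assume (Q), and let $0<\eta<1$. There is $\varepsilon>0$ such that the following holds for all large $I,J$. If $e$ has profile $\sigma$ and $|e_{kl}|\ge\eta$, then for any $\alpha,\beta$, at most $\eta IJ$ cells of $R_{kl}$ satisfy $|\alpha_i+\beta_j+\Delta_{ij}(e)|\le\varepsilon$.*

**Proof.** Let $F$ be this set of cells, and put $\tau=\eta^2/4$. We count the triples $(i,i',j)$ with $(i,j),(i',j)\in F$.

Let $T_s(i)$ be the sum of $|e_{k'l'}\mu_{ik'}|$ over all but the $s$ largest entries of $e$. Its mean over $i$ is at most $\sigma_s$. Hence all but $\tau I$ rows satisfy
$$\sum_{s\ge0}\frac{T_s(i)}{(s+1)^2\sigma_s}\le\frac2\tau .$$
The exceptional rows contribute at most $2\tau I^2J$ triples.

Put $g_i=\sum_{k'}e_{k'l}\mu_{ik'}$. By Theorem 3.1 there is $\varepsilon_1>0$ such that, for each $i'$, at most $\tau I$ rows $i\in O_k$ have $|g_i-g_{i'}|\le\varepsilon_1$. These pairs contribute at most $\tau I^2J$ triples.

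For any other pair, the function $j\mapsto\Delta_{ij}(e)-\Delta_{i'j}(e)$ has coefficients with profile $(4/\tau)\sigma^+$. Its $l$th coefficient is $g_i-g_{i'}$, of modulus greater than $\varepsilon_1$. Apply Theorem 3.1 to the columns. For small $\varepsilon$, this function is within $2\varepsilon$ of $\alpha_{i'}-\alpha_i$ on at most $\tau J$ columns of $R_{kl}$.

There are thus at most $\eta^2I^2J$ triples. By Cauchy–Schwarz there are at least $|F|^2/J$. $\square$

**Proof of Theorem 3.2.** Consider (2.1) with an arbitrary subtable $R$ in place of $\hat R$. Its loss functions are averages of indicators of sets $\{(i,j)\in R:\pm h_{ij}>u\}$. There are at most $2^{I+J}$ subtables and $(IJ)^{s_n}$ supports for $e$. For each support, $h-u$ lies in a linear space of dimension at most $I+J+s_n$.

By Sauer's lemma, the logarithm of the number of traces of these sets on $n_t$ points is $o(n_t)$. The Vapnik–Chervonenkis inequality [14] shows that (2.1) differs from its expectation by $o_P(1)$, uniformly in $R$ and $h$. The same holds for the single function $h^*$. These bounds do not depend on the cell probabilities.

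Let $h^\circ$ be $h^*$ with all but the $s_n$ largest components of $d$ removed. By Cauchy–Schwarz and the definition of $\hat R$,
$$\sum_{\hat R}(\hat p_{ij1}+\hat p_{ij2})\,|h^*_{ij}-h^\circ_{ij}|\le b_n\sigma_{s_n}\to0 .$$
Compare $\hat h$ with $h^\circ$ in (2.1). Since $\Lambda(h^*_{ij})=p_{ij1}/(p_{ij1}+p_{ij2})$, we obtain
$$\sum_{\hat R}(p_{ij1}+p_{ij2})\{\Lambda(\hat h_{ij})-\Lambda(h^*_{ij})\}^2=o_P(1). \tag{A.9}$$

Fix $\eta<\tau/3$. The array $\hat d-d$ has profile $(2\sigma_{\lfloor s/2\rfloor})_s$. Take $\varepsilon$ from Lemma A.5 for this profile.

At most $4IJ/b_n$ cells lie outside $\hat R$, and at most $\eta IJ$ cells have $p_{ij1}+p_{ij2}>2/(\eta IJ)$. On the remaining populated cells, $\Lambda(h^*_{ij})$ is bounded away from $0$ and $1$. By (A.9), with probability tending to one, $|\hat h_{ij}-h^*_{ij}|\le\varepsilon$ on all but $2\eta IJ$ populated cells. Lemma A.5 then gives $|\hat d_{kl}-d_{kl}|<\eta$ for all the components in part i).

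For part ii), every allowed rectangle $R_{kl}$ has at least $(1-\gamma^*-o(1))IJ$ cells. At least $(\gamma-\gamma^*-o(1))IJ$ of them are populated. So part i) applies to all allowed components. For every $s$,
$$\sum_{k,l}|\hat d_{kl}-d_{kl}|\le2s\max_{k,l}|\hat d_{kl}-d_{kl}|+2\sigma_s .$$
The left side is also at most $2\sigma_0$. Both risks therefore tend to zero. $\square$

**Proof of Theorem 3.3.** In each case we construct a set $E$ of at least $\gamma IJ$ cells and a matrix $h$ with two properties. Its association components satisfy Condition B, and one of them is bounded away from zero. Also $|h_{ij}|\le\zeta:=\exp(-c'I/\log^2I)$ on $E$.

Given these, let $p_{ij2}$ be constant on $E$ and arbitrarily small elsewhere. Compare $p_{ij1}=p_{ij2}$ with $p_{ij1}\propto p_{ij2}e^{h_{ij}}$. If the mass outside $E$ is small enough, both pairs belong to $\mathcal U$, and the laws of the data differ by at most $Cn_1\zeta$ in total variation. For $c<c'$, the two-point testing bound proves the theorem.

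*The case $\gamma<\gamma^*$.* Take $k=\lfloor\kappa_1I\rfloor$, $l=\lfloor\kappa_2J\rfloor$ and $h_{ij}=\sigma_0\mu_{ik}\nu_{jl}$. Let
$$E=\Big\{(i,j):|x_i|>\sqrt{1-\kappa_1^2}+\eta\ \text{ or }\ |y_j|>\sqrt{1-\kappa_2^2}+\eta\Big\}.$$
For small $\eta$ this set has at least $\gamma IJ$ cells. Apply (A.6) with $r$ a small multiple of $I$, and likewise for the columns. It gives $|h_{ij}|\le\sigma_0\sqrt{IJ}\,e^{-c''I}$ on $E$, which suffices because $J\le I^2$.

*The case where (Q) fails.* We use Ingham's construction [8]. Put $\sigma'_s=\sigma_s\exp\{-s/\log^2(s+2)\}$ and
$$m_j=j+\lceil\log(1/\sigma'_{2^{j+1}})\rceil .$$
Then $\sum m_j2^{-j}<\infty$. For each $j\ge j_0$ take $m_j$ independent uniform variables on $[-e2^{-j},e2^{-j}]$, and let $F(\theta)$ be the density of the sum of them all. Its support is arbitrarily short when $j_0$ is large. Its Fourier coefficients of orders in $[2^j,2^{j+1})$ are at most $e^{-m_j}$ in modulus.

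Regard the even function $F$ as a function of $x=\cos\theta$. It is continuous, nonnegative and not identically zero. For large $j_0$ it vanishes on $x<\gamma$. The partial sums of its cosine series are polynomials $F_r$ of degree at most $r$ in $x$, with $|F-F_r|\le C\sigma'_r$.

Take $K=\lfloor\kappa_1I\rfloor$ and $h_{ij}=\epsilon F_K(x_i)\nu_{j1}$. Let $E$ consist of the rows with $x_i<\gamma$. Since $|\nu_{j1}|\le\sqrt3$, we have $|h_{ij}|\le C\sigma'_K$ on $E$.

The score $\mu_k$ is orthogonal to $F_{k-1}$, so the $(k,1)$ component of $h$ is at most $C\epsilon\sigma'_{k-1}$ in modulus. The components with $k>K$ or $l>1$ vanish. Hence Condition B holds for a small fixed $\epsilon$. Finally, the Linear by Linear component tends to $\frac{\sqrt3}2\epsilon\int_{-1}^1xF\,dx>0$. $\square$
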